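# MINIMAX RATES FOR A SEMIMARTINGALE REGRESSION MODEL IN WHICH ALL SUBJECTS SHARE ONE EXPOSURE PATH

Claude

*Autonomous unpublished manuscript*

> Aalen's regression model and a nonparametric extension are considered when all $n$ subjects are exposed to one path of an observed elliptic diffusion $Z$, so that the design matrix can be singular at every time. The response $f(t,z)$ is nonrandom, smooth in $z$, and of known smoothness $s>0$ in $t$. For orthogonal martingale errors with bounded jumps and variance rates, the $k$th derivatives of $f$ in $z$ are estimated along the path, at interior times, with mean squared error of order $n^{-\rho^{k+1}}$, where $\rho=2s/(2s+1)$. This rate is minimax for every $k$ and $s$ when $Z$ is exogenous and the errors are Wiener processes or come from survival data. For analytic covariates we determine which regression functions can be estimated, and at what rate. Piecewise polynomial least squares sieves can fail to be uniformly consistent.

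*Key words and phrases.* Semimartingale regression, additive hazards, external covariate, singular design, minimax rate, method of sieves.

**1. Introduction.** In the regression model of Aalen (1980), the states $X=(X_1,\dots,X_n)'$ of $n$ subjects evolve over $[0,1]$ according to

$$dX(t)=Y(t)\alpha(t)\,dt+dM(t). \tag{1.1}$$

Here $Y$ is an $n\times p$ matrix of predictable covariates, $\alpha$ is an unknown nonrandom function, and $M$ is a vector of martingales. McKeague (1986) proved that a least squares sieve estimator of $\alpha$ is consistent. Identifiability in his theorem has two sources. The covariates of one subject have a nonsingular second moment matrix, and the subjects are so weakly dependent that $Y(t)'Y(t)/n$ approximates this matrix. The later theory also needs $Y(t)$ to have rank $p$; see Huffer and McKeague (1991) and Martinussen and Scheike (2006).

Exposures such as temperature or air pollution are not replicated across subjects. If every subject has drift $\alpha_0(t)+\alpha_1(t)Z_t+\dots+\alpha_k(t)Z_t^k$, then $Y(t)$ has rank one, however large $n$ may be. The purpose of this paper is to find out whether the influence of the covariates can still be estimated, and how well. We use the model

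$$dX(t)=V(t)f(t,Z_t)\,dt+dM(t), \tag{1.2}$$

where $V$ is an $n\times q$ matrix of individual covariates, of full rank, $Z$ is an observed elliptic diffusion in $\mathbb R^m$, and $f$ is an unknown nonrandom function with values in $\mathbb R^q$. Models of this kind with independent exposures were studied by McKeague and Utikal (1990). We recover (1.1) by taking

$$f(t,z)=F(z)\alpha(t),\qquad Y(t)=V(t)F(Z_t), \tag{1.3}$$

with a known $q\times p$ matrix function $F$.

The data involve only the values of $f$ on the graph of $Z$. Nevertheless, if $f$ is smooth in $z$ and has any smoothness $s>0$ in $t$, every derivative of $f$ in $z$ can be estimated along that graph. Under the boundedness conditions of Section 2, a derivative of order $k$ is estimated at interior times with mean squared error of order

$$n^{-\rho^{\,k+1}},\qquad \rho=\frac{2s}{2s+1}. \tag{1.4}$$

Its integral over an interior interval is estimated with mean squared error of order $n^{-\rho^k}$. We prove matching lower bounds for exogenous $Z$, under an information bound that holds for Wiener errors and survival data. For (1.3) with analytic $F$, a linear combination of the $\alpha_j$ can be estimated unless an exact linear relation among the columns of $F$ prevents it. If $m=q=1$ and the $p$ covariates are linearly independent, each $\alpha_j(t)$ has rate $n^{-\rho^p/2}$ in probability.

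The exponent can be explained informally. Suppose $f(t,Z_t)$ is seen in white noise of level $\varepsilon$. Average over windows of length $h$, and multiply differences of the averages by increments of $Z$. Since $f$ is nonrandom, its own variation in time is uncorrelated with these increments and acts as further noise. The result is an observation of $\partial_zf(t,Z_t)$ in noise of level $\varepsilon h^{-1/2}+h^s$, which is at best $\varepsilon^\rho$. The step can then be repeated with a longer window.

Two things make the proof harder than this suggests. The fluctuations of $Z$ add noise of level $h^{1/2}$, which for $s>1/2$ must be removed using the very derivatives that are being estimated. The lower bound requires a perturbation that is concealed on $k$ different time scales.

The closest work we know concerns linear dependence on the exposure. Phillips, Li and Gao (2017) and Li, Phillips and Gao (2020) studied time varying coefficients of unit root regressors. They showed that the local Gram matrix degenerates and found direction-dependent rates for kernel estimators. Datta and Stein (2025) gave conditions under which a constant slope between confounded Gaussian fields can be estimated from one realization, using local averages and differences; see also Huang (2026).

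Our basic step resembles the preaveraging of Jacod, Li, Mykland, Podolskij and Vetter (2009) and the leverage estimator of Wang and Mykland (2014). Their rates $n^{-1/4}$ and $n^{-1/8}$ are the values of our cumulative rate $n^{-\rho^k/2}$ at $s=1/2$ and $k=1,2$. The idea of differentiating repeatedly with respect to a driving noise comes from proofs of Hörmander's theorem (Norris, 1986; Hairer and Pillai, 2013). Those arguments use regularity in time that is absent here when $s$ is small.

Section 2 gives the estimator and the theorems. Section 3 treats examples and compares (1.4) with the least squares sieve. The proofs occupy Section 4.

**2. Estimation of the derivatives of $f$.** All processes are adapted to one filtration $(\mathscr F_t)$ satisfying the usual conditions. We observe $X$, $V$ and $Z$ on $[0,1]$, where

$$dZ_t=\mu_t\,dt+\sigma(t,Z_t)\,dB_t,\qquad Z_0=z_0,$$

and $B$ is an $m$-dimensional Wiener process. Put $\Sigma=\sigma\sigma'$. The estimator uses $\Sigma(t,Z_t)$, which can be read from the quadratic variation of $Z$, and does not use $\mu$. For a multi-index $\beta$, let $\partial^\beta$ denote differentiation in $z$. The quantities to be estimated are

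$$w_\beta(t)=\partial^\beta f(t,Z_t).$$

Fix $s>0$, an integer $k\ge0$, and $0<t_0<t_1<1$. Put $r=\lfloor s\rfloor$ and

$$\varepsilon_j=n^{-\rho^j/2},\qquad h_j=n^{-\rho^j(1-\rho)},\qquad\text{so that}\quad \varepsilon_{j+1}=h_j^s=\varepsilon_jh_j^{-1/2}. \tag{2.1}$$

Let $K\ge k$ and $\nu$ be the least integers such that

$$\rho^{K+1-k}\le(1-\rho)/2,\qquad \nu\ge4\rho^{-K}(1-\rho)^{-2}. \tag{2.2}$$

Let $\mathscr H(s,L)$ consist of the continuous functions on $[0,1]$ that are bounded by $L$ and, on each interval $I$, lie within $L|I|^s$ of a polynomial of degree at most $r$. This is a Hölder ball, or a Zygmund ball if $s$ is an integer. Let $\mathscr C(s,L)$ consist of the functions $f$ whose derivatives $\partial^\beta f$, $|\beta|\le K+2r+4$, are jointly continuous and satisfy

$$\partial^\beta f(\cdot,z)\in\mathscr H\big(s,L(1+|z|)^L\big)\quad\text{for all } z.$$

Suprema over these classes are restricted to parameters for which the model is defined.

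The construction starts from Aalen's estimator for the individual covariates,

$$dW_0(t)=J(t)\{V(t)'V(t)\}^{-1}V(t)'\,dX(t),$$

where $J(t)$ indicates that the eigenvalue bound in (B1) below holds at time $t$. If $J$ vanishes anywhere, all estimates are set to zero. The $q$ coordinates of $W_0$ are treated separately, so we describe one of them.

The estimator makes $\nu$ passes through the data. A pass starts with estimates $a_\beta(t)$ of $w_\beta(t)$, $|\beta|\le K$. It produces new estimates $a_\beta^+(t)$ and processes $W_\beta$ that act as noisy observations of $\int w_\beta$. Put

$$a(t,z)=\sum_{|\beta|\le K}a_\beta(t)\frac{(z-Z_t)^\beta}{\beta!},\qquad \xi(t,u)=\Sigma(t,Z_t)^{-1}\frac{Z_u-Z_t}{u-t}.$$

Let $\phi$ be a bounded function supported on $[1/4,1/2]$, with integral one and with vanishing moments of orders $1,\dots,2r$. Write $\phi_h(y)=h^{-1}\phi(y/h)$.

Take $j=0,\dots,K$ in turn, and let $|\beta|=j$ and $h=h_j$. For given $t$, let $\mathscr I$ denote polynomial interpolation in time at the nodes $t,t-h,\dots,t-rh$. Form the residual

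$$dR(u)=dW_\beta(u)-(\mathscr I\partial^\beta a)(u,Z_u)\,du.$$

Let $b$ be the polynomial of degree at most $r$ fitted to the past of this residual:

$$\int_{t-h}^{t-h/2}u^i\{dR(u)-b(u)\,du\}=0,\qquad i=0,\dots,r.$$

Define

$$a^+_\beta(t)=a_\beta(t)+b(t),\quad\text{truncated at }\pm L(1+|Z_t|)^L. \tag{2.3}$$

If $j<K$, define the processes of the next order by

$$\frac{d}{dt}W_{\beta+1_l}(t)=a_{\beta+1_l}(t)+\int\phi_h(u-t)\,\xi_l(t,u)\{dR(u)-b(u)\,du\}. \tag{2.4}$$

Here $1_l$ is the $l$th unit multi-index, and one representation $\beta+1_l$ is fixed for each multi-index of length $j+1$.

Suppose the input is defined on $[T,1]$ and $n$ is large. Then $dW_\beta$ is defined on $[T+j(r+1)h_K,\,1-h_j/2]$, and the output is defined on $[T+(K+1)(r+1)h_K,\,1]$. Start from $a_\beta\equiv0$, and let $\hat w_\beta$ and $\hat W_\beta$ be the outputs of pass $\nu$. They are defined on $[t_0,t_1]$ for large $n$. The assumptions follow the theorems.

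THEOREM 2.1. *Assume* (B1)–(B3), *and let $G$ be a real Borel function of polynomial growth. There is a constant $C$ such that, for all large $n$, all $f\in\mathscr C(s,L)$ and $|\beta|=j\le k$,*

$$\sup_{t_0\le t\le t_1}E|\hat w_\beta(t)-w_\beta(t)|^2\le Cn^{-\rho^{j+1}},$$

$$E\left|\int_{t_0}^{t_1}G(Z_t)\{d\hat W_\beta(t)-w_\beta(t)\,dt\}\right|^2\le Cn^{-\rho^{j}}.$$

Now consider (1.3). We assume throughout that $F$ is infinitely differentiable and that it and each derivative have polynomial growth. Let $F_j(z)$ be the matrix with $p$ columns formed by stacking $\partial^\beta F(z)$, $|\beta|\le j$. The *order* of a nonzero vector $e\in\mathbb R^p$ at $z$ is the least $j$ for which $e'$ is in the row space of $F_j(z)$. It is infinite if there is no such $j$.

THEOREM 2.2. *Assume* (B3) *and* (B4). *Suppose that $e$ has order at least $k$ throughout a nonempty open set $U$. Let $A$ be the event that $Z$ stays in $U$ during $[t_0,t_1]$. There is $c>0$ such that, for all large $n$, all $t\in[t_0,t_1]$ and all estimators $\hat T$,*

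$$\sup_{\alpha\in\mathscr H(s,L)}P\left(A,\ |\hat T-e'\alpha(t)|\ge c\,n^{-\rho^{k+1}/2}\right)\ge c,$$

$$\sup_{\alpha\in\mathscr H(s,L)}P\left(A,\ \Big|\hat T-\int_{t_0}^{t_1}e'\alpha\Big|\ge c\,n^{-\rho^{k}/2}\right)\ge c.$$

*The minimax mean integrated squared error for $e'\alpha$ on $[t_0,t_1]$ is at least $c\,n^{-\rho^{k+1}}$.*

THEOREM 2.3. *Assume* (B1)–(B3), *and let $F$ be real analytic and $e\ne0$.*

(a) *If $F(\cdot)v\equiv0$ for some $v$ with $e'v\neq0$, then $e'\alpha$ is not identifiable.*

(b) *Otherwise $e$ has the same finite order $k$ at almost every $z$. For each $t\in(0,1)$ there is then an estimator of $e'\alpha(t)$ with error $O_P(n^{-\rho^{k+1}/2})$, uniformly over $\mathscr H(s,L)$. Under* (B4) *no estimator has a faster uniform rate.*

ASSUMPTIONS. The constant $\Lambda$ depends neither on $n$ nor on the unknown function.

(B1) $V$ is predictable and its entries are bounded by $\Lambda$. With probability at least $1-\Lambda n^{-2}$, the least eigenvalue of $V(t)'V(t)$ is at least $n/\Lambda$ for all $t$.

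(B2) The $M_i$ are pairwise orthogonal square integrable martingales with no common jumps. Their jumps are bounded by $\Lambda$, and $d\langle M_i\rangle_t\le\Lambda\,dt$.

(B3) $\mu$ is predictable and bounded by $\Lambda$. The point $z_0$ and the function $\sigma$ are fixed. The matrix $\Sigma$ is infinitely differentiable in $(t,z)$, is bounded along with each derivative, and has eigenvalues at least $1/\Lambda$.

(B4) The law of $Z$ depends neither on $n$ nor on $\alpha$. There are a constant vector $\alpha^\circ$, $|\alpha^\circ|<L$, and a fixed neighborhood of it in the uniform norm, with the following property. For $\alpha,\tilde\alpha$ in this neighborhood, the conditional laws of the data given $Z$ have Kullback–Leibler divergence at most

$$\Lambda n\int_0^1|F(Z_t)\{\alpha(t)-\tilde\alpha(t)\}|^2\,dt.$$

REMARKS.

(i) Theorem 2.2 shows that both rates in Theorem 2.1 are minimax in the models of Sections 3.1 and 3.2. Let $\chi$ be smooth, compactly supported, and equal to one on a ball $U$. Let the row $F$ have entries $1$ and $\chi(z)z^\gamma$, $1\le|\gamma|\le k$. Then $F\alpha\in\mathscr C(s,L)$ for $\alpha\in\mathscr H(s,L')$ with $L'$ small. If $|\beta|=k$, then $w_\beta=\beta!\,\alpha_\beta$ while $Z$ is in $U$. The polynomial $(z-z_*)^\beta$ shows that the coordinate $\alpha_\beta$ has order $k$ at every $z_*\in U$.

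(ii) The upper bounds allow feedback. The drift $\mu$ and the covariates $V$ may depend on past responses, and $M$ may be correlated with $B$. Exogeneity is used only for the lower bounds.

(iii) It is essential that $f$ be nonrandom. For $s<1/2$ the path of $Z$ has smoothness $s$, and adding a multiple of $(-Z_t,1)$ to $(\alpha_0,\alpha_1)$ does not change $\alpha_0+\alpha_1Z$. Thus Theorem 2.1 cannot be proved by conditioning on the design.

(iv) Suppose $\partial^\beta f(\cdot,z)\in\mathscr H(s,L^{1+|\beta|})$ for all $\beta$ and $z$. Then $f(t,z)$ can be estimated consistently for $0<t<1$ and every $z$, including exposure levels that never occur. Indeed, the Taylor polynomial of degree $k$ at $Z_t$ is consistently estimable, and its error is at most $L(mL|z-Z_t|)^{k+1}/(k+1)!$. It suffices to let $k$ grow slowly with $n$.

(v) The estimator uses $s$, $L$, $\Lambda$ and a continuous record of $Z$. Adaptation and the size of the constants are not studied. Condition (B2) is stronger than the martingale assumption of McKeague (1986), and (B3) excludes differentiable exposures.

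**3. Examples.**

*3.1. Wiener errors and the least squares sieve.* Let $V=(1,\dots,1)'$, and let the $M_i$ be independent Wiener processes, independent of an exposure $Z$ with a fixed law. Then (B1) and (B2) hold, and so does (B4) for every $F$.

Take $Z$ to be a scalar Wiener process and $F(z)=(1,z,\dots,z^k)$, $k\ge1$. Since $w_k=k!\,\alpha_k$, the minimax mean integrated squared error for $\alpha_k$ on $[t_0,t_1]$ has order $n^{-\rho^{k+1}}$. We compare this with McKeague's least squares estimator, using for each $\alpha_j$ the piecewise polynomials of a fixed degree on cells of length $h$.

On the cell starting at $x$, write $t=x+hy$ and $\tilde Z_y=h^{-1/2}(Z_t-Z_x)$. The regressors span the same space as the functions $y^i\tilde Z_y^j$. These are almost surely linearly independent, since a Wiener path is not algebraic on any interval. The coefficient of $Z^k$ is $h^{-k/2}$ times that of $\tilde Z^k$.

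Let $\alpha_0(x+hy)=h^s\zeta(y)$ on each cell, where $\zeta$ is smooth with compact support in $(0,1)$, and let the other coefficients vanish. The estimate is

$$\hat\alpha_k(x+hy)=h^{-k/2}\int_0^1\Gamma(y,y')\{h^s\zeta(y')\,dy'+(nh)^{-1/2}d\tilde M(y')\}.$$

Here $\Gamma$ is a nonzero kernel, polynomial in $y$ and depending only on $\tilde Z$, and $\tilde M$ is an independent Wiener process. Some $\zeta$ in a countable dense family has $\int\Gamma(\cdot,y')\zeta(y')\,dy'\not\equiv0$ with positive probability. Multiplying it by a small constant puts $\alpha$ in $\mathscr H(s,L)$ for all $h$. The maximum risk is therefore at least

$$c\,(h^{2s-k}+n^{-1}h^{-k-1}).$$

If $k\ge2s$, this does not tend to zero for any choice of $h$. If $k<2s$, it is at least of order $n^{-(2s-k)/(2s+1)}$. This is slower than (1.4), because $\rho^{k+1}>1-(k+1)(1-\rho)$.

*3.2. Censored survival times.* Let $X_i$ count the failure of subject $i$, let $V_i(t)$ indicate that the subject is at risk, and let $f(t,Z_t)$ be a hazard bounded by $\bar\lambda$. In the absence of ties, (B2) holds. Suppose that a prespecified positive fraction of the subjects is followed until failure or time 1. The number of these who survive is stochastically at least binomial with success probability $\exp(-\bar\lambda)$, which gives (B1).

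For (B4), let $Z$ be exogenous and let the censoring times be independent of $Z$ and the failure times. Suppose $F$ is bounded and $F\alpha^\circ$ is bounded away from zero. Then (B4) follows from the counting process likelihood and the inequality

$$\lambda\log(\lambda/\tilde\lambda)-\lambda+\tilde\lambda\le(\lambda-\tilde\lambda)^2/\tilde\lambda.$$

*3.3. The number of covariates.* Let $m=q=1$, and let $F$ consist of $p\ge2$ linearly independent analytic functions. Their Wronskian does not vanish identically, so $F_{p-1}(z)$ is invertible almost everywhere. The kernel of $F_{p-2}(z)$ contains a vector whose $j$th entry is, up to sign, the Wronskian of the functions other than the $j$th. This entry is also nonzero almost everywhere. Every coordinate of $\alpha$ thus has order $p-1$ and rate $n^{-\rho^p/2}$.

By contrast, if $F(z)=(1,z_1,\dots,z_m)$, each slope has order one, whatever the value of $m$. If all quadratic terms are added, their coefficients have order two.

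**4. Proofs.** For a random variable $S$ and a nonrandom $x>0$, write $S=\mathscr O(x)$ if each moment of $|S|/x$ is bounded uniformly in $n$, the unknown function and the time arguments. Such bounds can be multiplied, by Hölder's inequality, and integrated, by Minkowski's inequality. We have $Z_t=\mathscr O(1)$ and $Z_u-Z_t=\mathscr O(|u-t|^{1/2})$. We take $n$ so large that $h_0\ge4/n$ and $h_{j+1}\ge4h_j$ for $j\le K$.

Two reductions are made for Theorem 2.1. First, add $\int(1-J)f(u,Z_u)\,du$ to $W_0$ and drop the rule that sets estimates to zero. Nothing changes on the event in (B1). Off that event the actual estimates vanish and the targets are $\mathscr O(1)$, so the contribution to each risk is at most $C/n$. With the notation

$$dN_\beta(t)=dW_\beta(t)-w_\beta(t)\,dt,$$

we now have $dN_0=J(V'V)^{-1}V'dM$.

Second, let $Q$ be the Girsanov transform of $P$ that removes the drift of $Z$. By (B3), $E_Q(dP/dQ)^2\le C$, and hence

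$$E_PS^2\le C(E_QS^4)^{1/2}. \tag{4.1}$$

It is enough to prove the upper bounds, in the $\mathscr O$ sense, under $Q$. Lemmas 4.1, 4.3 and 4.4 refer to $Q$.

Call $N$ a *noise of level $\eta$ at scale $\ell$* if the following holds. For every predictable process $H(u)=\mathscr O(1)$ and every interval $[x,y]$ in the domain of $N$ with $y-x\ge\ell$,

$$\int_x^yH\,dN=\mathscr O\big(\eta(y-x)^{1/2}\big),\qquad E\left[\int_x^yH\,dN\,\Big|\,\mathscr F_x\right]=\mathscr O\big(\eta(y-x)\big). \tag{4.2}$$

Theorem 2.1 rests on the following description of one pass.

LEMMA 4.1. *Let the input $a_\beta(t)$ be progressively measurable and bounded by $L(1+|Z_t|)^L$, with $a_\beta(t)-w_\beta(t)=\mathscr O(\gamma_{|\beta|})$. Put $\gamma_{K+1}=1$, $\eta_0=\varepsilon_0$, and*

$$\delta_j=\max_{j<i\le K+1}h_j^{(i-j)/2}\gamma_i,\qquad \eta_{j+1}=\eta_jh_j^{-1/2}+h_j^s+\delta_j.$$

*Then, for $|\beta|=j\le K$, the process $N_\beta$ is a noise of level $\eta_j$ at scale $h_j/4$. The output is progressively measurable, and $a^+_\beta(t)-w_\beta(t)=\mathscr O(\eta_{j+1})$.*

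The lower bound needs some preparation. Rank is lower semicontinuous, so $U$ contains a closed ball $D$ on a neighborhood of which $F_0,\dots,F_{k-1}$ all have constant rank. Their Moore–Penrose inverses $F_j^\dagger$ are then Lipschitz on $D$. Let

$$\Pi_j(z)=I_p-F_j(z)^\dagger F_j(z)$$

be the projection onto the kernel of $F_j(z)$. By hypothesis, the kernel of $F_{k-1}$ at the center of $D$ contains a vector $v_*$ with $e'v_*=2$. Shrink $D$ until

$$e'\Pi_{k-1}(z)v_*\ge1,\qquad z\in D. \tag{4.3}$$

If $k=0$, take any $v_*$ with $e'v_*=2$. Let $\Omega_0$ be the event that $Z$ stays in $D$ during $[t_0/2,1]$. A uniformly elliptic diffusion with bounded coefficients gives positive probability to every uniform neighborhood of a continuous path from its starting point (Stroock and Varadhan, 1972). Thus $P(\Omega_0)$ is a positive constant.

Let $(\psi_{il})$, $i\ge0$, be an orthonormal basis of $L^2(\mathbb R)$ of compactly supported $C^{r+3}$ wavelets, with the scaling functions included in level $i=0$. Put

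$$\|v\|_*^2=\sum_{i,l}2^{i(2s+1)}|\langle v,\psi_{il}\rangle|^2.$$

The same sum with exponent $2r+4$ in place of $2s+1$ is at most $C(\|v\|_2^2+\|v^{(r+2)}\|_2^2)$; see Meyer (1992). Applying $x^{2s+1}\le1+x^{2r+4}$ with $x=2^i\ell$ gives

$$\|v\|_*\le C\ell^{-s-1/2}\big(\|v\|_2+\ell^{r+2}\|v^{(r+2)}\|_2\big),\qquad0<\ell\le1. \tag{4.4}$$

Fix a smooth $\zeta\ge0$ with compact support in $(0,1)$, with integral one and $\zeta(1/2)>0$. For $I=[x,x+\bar h]$ write $\zeta_I(t)=\zeta((t-x)/\bar h)$.

LEMMA 4.2. *Let $I$ have length $\bar h\ge h_k$, and suppose $I$ and $I-\bar h$ lie in $[t_0/2,1]$. On $\Omega_0$ there is a smooth $\mathbb R^p$-valued function $v$, supported in $I$ and determined by $Z$, such that under $P(\cdot\mid\Omega_0)$,*

$$n^{1/2}\|F(Z)v\|_2+\|v\|_*=\mathscr O(\bar h^{1/2}/\varepsilon_k), \tag{4.5}$$

$$\max\{\zeta_I(t)-e'v(t),\,0\}=\mathscr O(h_k^{1/2}). \tag{4.6}$$

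We deduce the theorems first and prove the lemmas afterwards.

PROOF OF THEOREM 2.1. Suppose the input to a pass satisfies the hypothesis of Lemma 4.1 with

$$\gamma_j=\varepsilon_{j+1}(1+\Theta h_j^{1/4}),\qquad j\le K. \tag{4.7}$$

The zero input does so with $\Theta=n$. By (2.1), for $j\le i$,

$$h_j^{(i-j)/2}\frac{\varepsilon_{i+1}}{\varepsilon_{j+1}}=\prod_{l=j+1}^i(h_j/h_l)^{1/2}\le(h_j/h_i)^{1/2}. \tag{4.8}$$

Put $\kappa=n^{-\rho^K(1-\rho)^2/4}$, so that $(h_j/h_i)^{1/4}\le\kappa$ for $j<i\le K$. By (4.8), the terms with $i\le K$ in $\delta_j/\varepsilon_{j+1}$ are at most $1+\kappa\Theta h_j^{1/4}$. The remaining term is at most $h_j^{1/2}/\varepsilon_{K+1}$, by (4.8) with $i=K$. Thus

$$\delta_j/\varepsilon_{j+1}\le1+\Theta^+h_j^{1/4},\qquad \Theta^+=\kappa\Theta+1/\varepsilon_{K+1}.$$

Now $\eta_{j+1}/\varepsilon_{j+1}=\eta_j/\varepsilon_j+1+\delta_j/\varepsilon_{j+1}$, and $h_j$ increases with $j$. Hence

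$$\eta_{j+1}\le C\varepsilon_{j+1}(1+\Theta^+h_j^{1/4}),$$

and the output satisfies (4.7) with $\Theta^+$ in place of $\Theta$.

The number of passes does not depend on $n$, so the implied constants stay bounded. By (2.2), $\kappa^\nu n\le1$, and in the last pass $\Theta^+\le(\nu+1)/\varepsilon_{K+1}$. Also by (2.2), $h_k^{1/4}\le\varepsilon_{K+1}$. In that pass, therefore, $\eta_j\le C\varepsilon_j$ for $j\le k+1$. The first assertion follows from Lemma 4.1 and (4.1). The second follows in the same way from (4.2) with $H(u)=G(Z_u)$. □

PROOF OF THEOREM 2.2. Let $\varpi$ be the law of the function

$$\alpha=\alpha^\circ+c_0\sum_{i,l}2^{-i(s+1/2)}\vartheta_{il}\psi_{il}$$

on $[0,1]$. The coordinates of the $\vartheta_{il}\in\mathbb R^p$ are independent, with density $\cos^2(\pi x/2)$ on $[-1,1]$. Let $\mathscr S$ be the set of functions obtained in this way.

The sum at level $i$ is bounded by $Cc_02^{-is}$, and its derivative of order $r+1$ by $Cc_02^{i(r+1-s)}$. On an interval of length $\ell$, replace the levels with $2^{-i}\ge\ell$ by their Taylor polynomials of degree $r$ and omit the others. The error is at most $Cc_0\ell^s$. So, for small $c_0$, the set $\mathscr S$ lies in $\mathscr H(s,L)$ and in the neighborhood in (B4).

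The square root of the coordinate density has a derivative in $L^2(\mathbb R)$, and squared Hellinger distance is subadditive over products. The total variation distance between $\varpi$ and its translate by a smooth compactly supported function $v$ is therefore at most $C\|v\|_*$.

For $T(\alpha)=e'\alpha(t)$, let $I$ be centered at $t$ with $\bar h=h_k$. For $T(\alpha)=\int_{t_0}^{t_1}e'\alpha$, let $I\subset[t_0,t_1]$ have a fixed length $\bar h\le t_0/2$. By Lemma 4.2 and Markov's inequality, there is an event $\Omega_1\subset\Omega_0$, determined by $Z$, with $P(\Omega_1)\ge P(\Omega_0)/2$, on which

$$n^{1/2}\|F(Z)v\|_2+\|v\|_*\le C\bar h^{1/2}/\varepsilon_k,\qquad T(v)\ge c_1>0.$$

Put $\tau=c_2\varepsilon_k\bar h^{-1/2}$ and fix a path in $\Omega_1$. Define

$$\mathscr R(\alpha)=P_\alpha\big(|\hat T-T(\alpha)|\ge c_1\tau/2\mid Z\big)$$

on $\mathscr S$, and $\mathscr R=1$ elsewhere. Let $c_2$ be small. When $\alpha$ and $\alpha+\tau v$ are both in $\mathscr S$, (B4) and Pinsker's inequality put their conditional laws within $1/4$ in total variation. Their values of $T$ differ by at least $c_1\tau$. Hence

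$$\mathscr R(\alpha)+\mathscr R(\alpha+\tau v)\ge3/4\quad\text{for every }\alpha\in\mathscr S.$$

The translate of $\varpi$ by $\tau v$ is also within $1/4$ of $\varpi$. Integration gives $2\int\mathscr R\,d\varpi+1/4\ge3/4$, so $\int\mathscr R\,d\varpi\ge1/4$.

The prior does not depend on $Z$, and the law of $Z$ does not depend on $\alpha$. We may therefore average over $\Omega_1\subset A$ to obtain

$$\int P_\alpha\big(A,\ |\hat T-T(\alpha)|\ge c_1\tau/2\big)\,\varpi(d\alpha)\ge P(\Omega_0)/8.$$

In the first case $\tau=c_2\varepsilon_{k+1}$, and in the second it is a constant multiple of $\varepsilon_k$. The prior and the constants are the same for all $t$, so integration over $t$ proves the last assertion. □

PROOF OF THEOREM 2.3. Part (a) follows by adding a small multiple of $v$ to $\alpha$.

For (b), note that at any $z$ the kernels of $F_j(z)$ decrease with $j$. By analyticity they eventually equal $\{v:F(\cdot)v\equiv0\}$, so $e$ has finite order at $z$. For each $j$, the ranks of $F_j(z)$ with and without the extra row $e'$ are maximal outside a closed null set. The order thus has one value $k$ almost everywhere, and on a nonempty open set. Theorem 2.2, with $t_0<t<t_1$, gives the lower bound.

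For the upper bound, $F\alpha$ lies in a fixed class $\mathscr C(s,L')$. Stack the $\hat w_\beta(t)$, $|\beta|\le k$, in a vector $\hat w(t)$. By Theorem 2.1,

$$\hat w(t)-F_k(Z_t)\alpha(t)=O_P(\varepsilon_{k+1}).$$

Take $\hat T=e'F_k(Z_t)^\dagger\hat w(t)$. Under $Q$, the variable $Z_t$ has a fixed law, which has a density by ellipticity. Hence $e'F_k(Z_t)^\dagger F_k(Z_t)=e'$ almost surely. By (4.1), $F_k(Z_t)^\dagger$ is bounded in $P$-probability, uniformly in $n$ and $\alpha$. The assertion follows. □

Two elementary facts are needed for Lemma 4.1.

LEMMA 4.3. (a) *$N_0$ is a noise of level $\varepsilon_0$ at scale $1/n$.*

(b) *Let $dN=S(u)\,du$, where $S(u)$ is $\mathscr F_{u+\ell}$-measurable, $S(u)=\mathscr O(\eta\ell^{-1/2})$, and $E[S(u)\mid\mathscr F_u]=\mathscr O(\eta)$. Then $N$ is a noise of level $\eta$ at scale $\ell$.*

PROOF. (a) By (B1) and (B2), $N_0$ is a $P$-martingale with jumps at most $C/n$ and $d\langle N_0\rangle\le Cn^{-1}dt$. By Girsanov's theorem and the Kunita–Watanabe inequality, under $Q$ it is a martingale plus a drift with density at most $Cn^{-1/2}$. The martingale has the same jumps as $N_0$. It also has the same predictable variation, because the density process is continuous. The drift satisfies (4.2).

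For the martingale we use Rosenthal's inequality (Dzhaparidze and Valkeila, 1990). If $\tilde M$ is a square integrable martingale starting at zero and $\lambda\ge2$, then

$$E|\tilde M_1|^\lambda\le C_\lambda\Big(E\langle\tilde M\rangle_1^{\lambda/2}+E\sum|\Delta\tilde M|^\lambda\Big).$$

For the integral of $H$ over $[x,y]$, the two terms are at most $C\{(y-x)/n\}^{\lambda/2}$ and $Cn^{1-\lambda}(y-x)$. The first dominates when $y-x\ge1/n$.

(b) The process $\bar S(u)=E[S(u)\mid\mathscr F_u]$ contributes $\mathscr O(\eta(y-x))$ to the integral. The rest is

$$\int_0^\ell\sum_{i\ge0}\big\{H(S-\bar S)1_{[x,y]}\big\}(x+u+i\ell)\,du.$$

For each $u$, the sum has at most $2(y-x)/\ell$ terms. They are martingale differences of size $\mathscr O(\eta\ell^{-1/2})$. The sum has conditional mean zero given $\mathscr F_x$, and by Burkholder's inequality it is $\mathscr O(\eta\ell^{-1}(y-x)^{1/2})$. Integration over $u$ gives (4.2). □

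LEMMA 4.4. *Let $g$ be an $\mathscr F_t$-measurable random function on $\mathbb R^m$. Suppose its derivatives of orders $0,\dots,2r+4$ are continuous and bounded by $\Gamma(1+|z|)^C$, where $\Gamma=\mathscr O(x)$. Then*

$$E[\xi_l(t,t+y)g(Z_{t+y})\mid\mathscr F_t]=\partial_lg(Z_t)+\sum_{i=1}^rA_iy^i+\mathscr O(xy^{r+1}),$$

*where the $A_i=\mathscr O(x)$ do not depend on $y$.*

PROOF. Put $\Phi(z)=\{\Sigma(t,Z_t)^{-1}(z-Z_t)\}_l\,g(z)$ and $\mathscr L=\partial_u+\frac12\sum_{i,j}\Sigma_{ij}(u,z)\partial_i\partial_j$. Applying Itô's formula $r+2$ times gives

$$E[\Phi(Z_{t+y})\mid\mathscr F_t]=\sum_{i=0}^{r+1}\frac{y^i}{i!}\mathscr L^i\Phi(t,Z_t)+\mathscr O(xy^{r+2}).$$

We have $\Phi(Z_t)=0$ and $\mathscr L\Phi(t,Z_t)=\partial_lg(Z_t)$. Divide by $y$. □

PROOF OF LEMMA 4.1. We use induction on $j=|\beta|$. The hypothesis is that $N_\beta$ is a noise of level $\eta_j$ at scale $h_j/4$, and that its increments up to time $u$ are $\mathscr F_{u+h_j/4}$-measurable. For $j=0$ this follows from Lemma 4.3(a).

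Write $h=h_j$ and fix $t$. Since $b$ uses $W_\beta$ only up to time $t-h/2$, it is $\mathscr F_t$-measurable. The formulas are jointly measurable in time and the data, so $a_\beta^+$ is progressively measurable.

Let $u_i=t-ih$, $i=0,\dots,r$, be the nodes and $\lambda_i$ their Lagrange polynomials. These polynomials are bounded on $[t-h,t+h]$. Put

$$g_i(z)=\partial^\beta(f-a)(u_i,z),\qquad d(u,z)=(\partial^\beta f-\mathscr I\partial^\beta f)(u,z).$$

Then

$$dR(u)=dN_\beta(u)+\Big\{d(u,Z_u)+\sum_i\lambda_i(u)g_i(Z_u)\Big\}du. \tag{4.9}$$

Interpolation reproduces polynomials of degree $r$ and commutes with differentiation in $z$. So for $|u-t|\le h$, the nonrandom function $d(u,\cdot)$ and its derivatives up to order $2r+4$ are bounded by $Ch^s(1+|z|)^L$. Each $g_i$ satisfies the hypothesis of Lemma 4.4 with $x=1$.

The derivatives of $g_i$ of order $l\le K-j$ at $Z_{u_i}$ are errors of the input, and hence are $\mathscr O(\gamma_{j+l})$. Taylor's formula at $Z_{u_i}$, with remainder of order $K+1-j$, gives

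$$g_i(Z_u)-g_i(Z_{u_i})=\mathscr O(\delta_j),\qquad|u-t|\le h.$$

Define the polynomial $b^*(u)=\sum_i\lambda_i(u)g_i(Z_{u_i})$. Then (4.9) becomes

$$dR(u)=dN_\beta(u)+\{b^*(u)+\mathscr O(h^s+\delta_j)\}\,du.$$

For $|u-t|\le h$, the fitted value $b(u)$ is the integral against $dR$ of a nonrandom kernel bounded by $C/h$. The fit reproduces $b^*$. By (4.2),

$$b(u)-b^*(u)=\mathscr O(\eta_jh^{-1/2}+h^s+\delta_j)=\mathscr O(\eta_{j+1}).$$

Since $b^*(t)=w_\beta(t)-a_\beta(t)$, and truncation cannot increase the error, this proves the assertion about $a^+_\beta$. It also shows that

$$dR(u)-b(u)\,du=dN_\beta(u)+\mathscr O(\eta_{j+1})\,du. \tag{4.10}$$

Now let $j<K$, and let $S(t)$ be the right side of (2.4) minus $w_{\beta+1_l}(t)$. It is $\mathscr F_{t+h}$-measurable. On the support of $\phi_h(u-t)$, the weight $\phi_h(u-t)\xi_l(t,u)$ is predictable in $u$ and is $\mathscr O(h^{-3/2})$. The error of $a_{\beta+1_l}(t)$ is $\mathscr O(\gamma_{j+1})$, and $\gamma_{j+1}\le h^{-1/2}\delta_j$. Thus (4.10) and (4.2) give

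$$S(t)=\mathscr O(\eta_{j+1}h^{-1/2}). \tag{4.11}$$

To find the conditional mean given $\mathscr F_t$ of the integral in (2.4), we return to the exact formula (4.9). There are four contributions.

1. The term in $b$ contributes zero, because $b$ is $\mathscr F_t$-measurable and $Z$ is a $Q$-martingale.

2. The term in $N_\beta$ contributes $\mathscr O(\eta_jh^{-1/2})$, by the second part of (4.2).

3. The term in $d$ contributes $\mathscr O(h^s)$, by Lemma 4.4 applied to $d(u,\cdot)$ for each $u$. This step uses the fact that $f$ is nonrandom.

4. By Lemma 4.4, the conditional mean of $\xi_l(t,u)\sum_i\lambda_i(u)g_i(Z_u)$ is a polynomial in $u$ of degree at most $2r$, plus $\mathscr O(h^{r+1})$. The kernel $\phi_h$ returns the value of this polynomial at $u=t$, which is $\partial_lg_0(Z_t)=w_{\beta+1_l}(t)-a_{\beta+1_l}(t)$.

The last contribution cancels the error of the first term in (2.4). As $r+1>s$, we obtain

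$$E[S(t)\mid\mathscr F_t]=\mathscr O(\eta_{j+1}). \tag{4.12}$$

By (4.11), (4.12) and Lemma 4.3(b), $N_{\beta+1_l}$ is a noise of level $\eta_{j+1}$ at scale $h_j\le h_{j+1}/4$. This completes the induction. □

PROOF OF LEMMA 4.2. Put $\ell_j=h_j$ for $j<k$ and $\ell_k=\bar h$, and let

$$\theta_j=\varepsilon_j/\varepsilon_k=(h_j\cdots h_{k-1})^{1/2},\qquad\theta_k=1.$$

Start with $v_k=\zeta_Iv_*$. For $j=k-1,\dots,0$ and $\ell\le\ell_{j+1}$, define

$$v_{j,\ell}(t)=\int_0^1\zeta(y)\Pi_j(Z_{t-\ell y})\,dy\ v_{j+1}(t),\qquad v_j=v_{j,h_j},$$

for $t\in I$, with value zero elsewhere. These functions are smooth. We show that $v=v_0$ has the stated properties.

Write $\tilde F_i=F_i$ for $i<k$ and $\tilde F_k=I_p$. We first prove by downward induction that, for derivatives in $t$ of order $d\le r+2$,

$$\tilde F_i(Z_t)v_j^{(d)}(t)=\mathscr O(\theta_i\ell_j^{-d}),\qquad j\le i\le k. \tag{4.13}$$

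This is clear for $j=k$. Assume it for $j+1$, and put $x=\ell_{j+1}^dv_{j+1}^{(d)}(t)$. Then $F_j(Z_t)x=\mathscr O(\theta_{j+1})$, so

$$x-\Pi_j(Z_t)x=\mathscr O(\theta_{j+1}). \tag{4.14}$$

For $0\le t-u\le\ell\le\ell_{j+1}$, Taylor's formula gives

$$|\{F_j(Z_u)-F_j(Z_t)\}x|\le C\sum_{i=j+1}^k|Z_u-Z_t|^{i-j}|\tilde F_i(Z_t)x|=\mathscr O(\ell^{1/2}\theta_{j+1}),$$

because $\ell^{(i-j-1)/2}\theta_i\le\theta_{j+1}$. We also have the identity

$$\Pi_j(z)-\Pi_j(z')=F_j(z')^\dagger\{F_j(z')-F_j(z)\}+\{F_j(z')^\dagger-F_j(z)^\dagger\}F_j(z).$$

It follows that

$$\{\Pi_j(Z_u)-\Pi_j(Z_t)\}x=\mathscr O(\ell^{1/2}\theta_{j+1}). \tag{4.15}$$

The $i$th derivative in $t$ of $\int\zeta(y)\Pi_j(Z_{t-\ell y})\,dy$ equals

$$1_{\{i=0\}}\Pi_j(Z_t)+\ell^{-i}\int\zeta^{(i)}(y)\{\Pi_j(Z_{t-\ell y})-\Pi_j(Z_t)\}\,dy.$$

Leibniz's rule and (4.15) therefore yield

$$v_{j,\ell}^{(d)}(t)=\Pi_j(Z_t)v_{j+1}^{(d)}(t)+\mathscr O(\ell^{1/2-d}\theta_{j+1}). \tag{4.16}$$

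Take $\ell=h_j$, so that the remainder is $\mathscr O(\theta_jh_j^{-d})$. Since $F_j\Pi_j=0$, this proves (4.13) for $i=j$. For $i>j$, (4.13) follows from (4.16), (4.14) and the induction hypothesis.

The case $i=j=d=0$ of (4.13) gives

$$n^{1/2}\|F(Z)v_0\|_2=\mathscr O(n^{1/2}\bar h^{1/2}\theta_0)=\mathscr O(\bar h^{1/2}/\varepsilon_k).$$

To bound $\|v_0\|_*$, note first that (4.4) and $\bar h^{s+1/2}\ge\varepsilon_k$ give $\|v_k\|_*\le C\bar h^{1/2}/\varepsilon_k$. For $j<k$, let $\ell^*$ be the largest of $h_j,2h_j,4h_j,\dots$ not exceeding $\ell_{j+1}$. Then

$$v_j-v_{j+1}=(v_{j,\ell^*}-v_{j+1})+\sum_{\ell<\ell^*}(v_{j,\ell}-v_{j,2\ell}),$$

where $\ell$ runs through the same dyadic sequence.

By (4.14) and (4.16), the $d$th derivative of the first term is $\mathscr O(\theta_{j+1}\ell_{j+1}^{-d})$. By (4.4) its norm is $\mathscr O(\bar h^{1/2}\theta_{j+1}\ell_{j+1}^{-s-1/2})$. In each remaining term the leading parts of (4.16) cancel, so its norm is $\mathscr O(\bar h^{1/2}\theta_{j+1}\ell^{-s})$. These bounds sum to $\mathscr O(\bar h^{1/2}\theta_{j+1}h_j^{-s})$. Since $\ell_{j+1}^{s+1/2}\ge\varepsilon_{j+1}=h_j^s$,

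$$\|v_j-v_{j+1}\|_*=\mathscr O(\bar h^{1/2}\theta_{j+1}/\varepsilon_{j+1})=\mathscr O(\bar h^{1/2}/\varepsilon_k).$$

This proves (4.5).

Finally, (4.6) is immediate if $k=0$. If $k\ge1$, then $e'v_{k-1}\ge\zeta_I$ by (4.3). For $j\le k-2$, (4.14) and (4.16) give $v_j(t)-v_{j+1}(t)=\mathscr O(\theta_{j+1})$, and $\theta_{j+1}\le h_k^{1/2}$. Summing over $j$ proves (4.6). □

## REFERENCES

AALEN, O. O. (1980). A model for nonparametric regression analysis of counting processes. *Lecture Notes in Statist.* **2** 1–25. Springer, New York.

DATTA, A. and STEIN, M. L. (2025). Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

DZHAPARIDZE, K. and VALKEILA, E. (1990). On the Hellinger type distances for filtered experiments. *Probab. Theory Related Fields* **85** 105–117.

HAIRER, M. and PILLAI, N. S. (2013). Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths. *Ann. Probab.* **41** 2544–2598.

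HUANG, X. (2026). The spatial confounding endgame: Resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

HUFFER, F. W. and MCKEAGUE, I. W. (1991). Weighted least squares estimation for Aalen's additive risk model. *J. Amer. Statist. Assoc.* **86** 114–129.

JACOD, J., LI, Y., MYKLAND, P. A., PODOLSKIJ, M. and VETTER, M. (2009). Microstructure noise in the continuous case: The pre-averaging approach. *Stochastic Process. Appl.* **119** 2249–2276.

LI, D., PHILLIPS, P. C. B. and GAO, J. (2020). Kernel-based inference in time-varying coefficient cointegrating regression. *J. Econometrics* **215** 607–632.

MARTINUSSEN, T. and SCHEIKE, T. H. (2006). *Dynamic Regression Models for Survival Data.* Springer, New York.

MCKEAGUE, I. W. (1986). Estimation for a semimartingale regression model using the method of sieves. *Ann. Statist.* **14** 579–589.

MCKEAGUE, I. W. and UTIKAL, K. J. (1990). Inference for a nonlinear counting process regression model. *Ann. Statist.* **18** 1172–1187.

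MEYER, Y. (1992). *Wavelets and Operators.* Cambridge Univ. Press.

NORRIS, J. (1986). Simplified Malliavin calculus. *Lecture Notes in Math.* **1204** 101–130. Springer, Berlin.

PHILLIPS, P. C. B., LI, D. and GAO, J. (2017). Estimating smooth structural change in cointegration models. *J. Econometrics* **196** 180–195.

STROOCK, D. W. and VARADHAN, S. R. S. (1972). On the support of diffusion processes with applications to the strong maximum principle. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **3** 333–359.

WANG, C. D. and MYKLAND, P. A. (2014). The estimation of leverage effect with high-frequency data. *J. Amer. Statist. Assoc.* **109** 197–215.
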